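\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ST}{^{\mathsf{T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\begin{center}
{\bf\Large A Short Proof of the Efficiency of the One-Step Distributed Estimator for Generalized Linear Models with a Diverging Number of Covariates}\\
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a generalized linear model with $n$ observations on $K$ clients and $p_n$ covariates, Zhou, Yu, Ma, Tian and Fan showed that one Fisher-scoring step from the average of the local maximum likelihood estimators (MLEs) is asymptotically efficient when $p_n=o(\sqrt n)$ and $K=O(\sqrt{n/p_n})$.
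A short, self-contained proof of this theorem is given, for canonical and non-canonical links alike.
The average is handled by a bias--variance decomposition.
A single expansion then yields the efficiency of the one-step estimator, the global MLE, and the aggregated estimating equation estimator.
The same proof allows $K=o(n^{3/4}/p_n)$.
\end{abstract}

\section{Introduction}\label{sec1}
When a sample is stored on many machines, every iteration of a likelihood algorithm costs a round of communication, and it is natural to ask how few rounds suffice for efficient estimation.
With one round, the local estimators can be averaged \citep{zhang2013} or combined into the aggregated estimating equation (AEE) estimator \citep{lin2011}.
With two rounds, the average can be improved by a Newton step \citep{huang2015}.
\cite{zhou2020} studied these procedures for generalized linear models (GLMs) whose dimension $p_n$ grows with $n$.
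Their main result, which combines their Theorems 2 and 4, is that averaging followed by one Fisher-scoring step is asymptotically efficient if $p_n=o(\sqrt n)$ and the number of clients is $K=O(\sqrt{n/p_n})$.

Their proof finds roots of the score equation through an inverse mapping lemma of \cite{chen1999}.
It then develops a separate expansion for each of four estimators and bounds the remainders by splitting the Hessian error into four terms.
Other approaches to a diverging dimension include the general theory of \cite{he2000} and that of \cite{gauss2024}, whose normality proof rests on chaining inequalities.
\cite{choudhury2026} obtain multivariate Gaussian approximations for the global MLE in GLMs under higher moment conditions on the design.
Closest to the present argument are the bias--variance analyses of averaging by \cite{zhang2013} and, in fixed dimension, by \cite{huang2015}.
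We also use the classical construction of the MLE by local concavity \citep{fahrmeir1985}, in the deterministic style of \cite{spokoiny2012} and \cite{kuchibhotla2018}.

This paper proves the main result of \cite{zhou2020}, and all four of their theorems, with three simplifications.
First, the design conditions already force $p_n=O(\sqrt m)$ for a data set of size $m$.
Crude bounds therefore make the log-likelihood strongly concave on a ball with radius of order $m^{-1/4}$.
This gives the existence, local uniqueness, and rate of the MLE at once.

Second, the MLE, the one-step estimator, and the AEE estimator all solve a linearized score equation and differ only in the points of linearization.
One lemma covers all three.

Third, for a non-canonical link the Hessian has a random part $R$, and a direct bound on the error of the average calls for a sharp estimate of the operator norm of $R$.
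We avoid that estimate.
The variance of the average is controlled by independence alone.
The bias is a nonrandom vector, so it is enough to bound $Ra$ for nonrandom $a$, which is a one-line variance calculation.

The only concentration estimate is the elementary Lemma \ref{lem1}.
It also justifies two steps that \cite{zhou2020} take without proof: the passage from a fixed direction in their Lemma 2 to all directions, and from one client to all $K$ clients simultaneously.

Section \ref{sec2} sets up the notation, Section \ref{sec3} states the assumptions and theorems, and Section \ref{sec4} concludes.
The proofs are in the Appendix.

\section{Notations}\label{sec2}
The covariates $z_1,\dots,z_n\in\mathbb R^{p_n}$ are nonrandom.
The responses $y_i$ are independent, with densities proportional to $\exp\{y\theta_i-b(\theta_i)\}$ with respect to a fixed measure.
Here $\theta_i=u(z_i\ST\beta_{0n})$, and $u$ takes values in the interior of the natural parameter space.
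A fixed dispersion $\phi$ is reduced to this case by dividing $y_i$ and $b$ by $\phi$.
Put
\[
h=b'\circ u,\qquad w=h'u'=(b''\circ u)(u')^2,\qquad \eta_i=z_i\ST\beta_{0n},\qquad e_i=y_i-h(\eta_i).
\]
The log-likelihood $L_n(\beta)=\sum_i\{y_iu(z_i\ST\beta)-b(u(z_i\ST\beta))\}$ has gradient
\[
S_n(\beta)=\sum_{i=1}^n u'(z_i\ST\beta)\{y_i-h(z_i\ST\beta)\}z_i
\]
and Hessian $H_n(\beta)=R_n(\beta)-F_n(\beta)$, where
\[
R_n(\beta)=\sum_{i=1}^n u''(z_i\ST\beta)\{y_i-h(z_i\ST\beta)\}z_iz_i\ST,\qquad
F_n(\beta)=\sum_{i=1}^n w(z_i\ST\beta)z_iz_i\ST .
\]
Client $k$ holds $n_k$ observations, and the subscript $n_k$ denotes the same sums over its data.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order.
The positive constants $c$ and $C$ may change at each occurrence and do not depend on $i$, $k$, or $n$.
An estimator $\tilde\beta_n$ is \emph{asymptotically efficient} if
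\[
\alpha\ST F_n^{1/2}(\beta_{0n})(\tilde\beta_n-\beta_{0n})\to_d N(0,1)
\]
for every nonrandom sequence of unit vectors $\alpha\in\mathbb R^{p_n}$.

\section{Asymptotic efficiency of the distributed estimators}\label{sec3}
\subsection{The MLE and the one-step MLE when $p_n\to\infty$}
We begin with the conditions on the whole sample.

\begin{assumption}\label{A1}
$cI\preceq n^{-1}\sum_{i=1}^n z_iz_i\ST\preceq CI$.
\end{assumption}

\begin{assumption}\label{A2}
$\max_i\|z_i\|^2\le Cp_n$, and $\sum_{i=1}^n(a\ST z_i)^4\le Cn$ for all unit vectors $a$.
\end{assumption}

\begin{assumption}\label{A3}
$\E e_i^2\le C$.
\end{assumption}

\begin{assumption}\label{A4}
The function $u$ is three times continuously differentiable, $w(\eta_i)\ge c$, and $|u'(\eta_i)|\le C$.
There is $\rho>0$ such that, for each fixed $M$, the functions $h',u'',u''',w,w'$ are bounded on $\{\eta:|\eta-\eta_i|\le\min(M,\rho\|z_i\|)\}$, uniformly in $i$ and $n$.
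\end{assumption}

\begin{remark}
Assumptions \ref{A1}--\ref{A3} are those of \cite{zhou2020}.
Assumption \ref{A4} spells out how their Assumptions 4 and 5 are used.
Their Remark 1 takes the five functions to be uniformly bounded over the parameter set and $w(\eta_i)$ to be bounded below.
Their Lemma 1 treats $\beta_{0n}$ as interior to that set uniformly in $n$, and their Lemma 4 uses $u'(\eta_i)=O(1)$.
This is Assumption \ref{A4} with $M=\infty$.
Some uniformity is necessary: in a logistic model with true intercept $n$ and zero slopes, the score has no root with probability tending to one.
Our weaker version holds whenever the $\eta_i$ are bounded, $u\in C^3(\mathbb R)$, and $w>0$.
It thus covers logistic, probit, and Poisson regression with bounded $\eta_i$.
\end{remark}

As in Theorem 1 of \cite{zhou2020} and the proofs based on it, an MLE means the consistent root of the score equation.
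To be definite, $\hat\beta_n$ is the root of $S_n$ nearest to $\beta_{0n}$, or an arbitrary parameter value if there is no unique such root.
The local MLE $\hat\beta_{n_k}$ is defined from $S_{n_k}$ in the same way.
For a concave log-likelihood, as in the three models just named, Lemma \ref{lem2} shows that the theorems hold equally for the global maximizers.

\begin{theorem}\label{thm1}
Let Assumptions \ref{A1}--\ref{A4} hold.
\begin{itemize}
\item[(i)] If $p_n=o(n)$, then $P(S_n(\hat\beta_n)=0)\to1$ and $\|\hat\beta_n-\beta_{0n}\|=O_p(\sqrt{p_n/n})$.
\item[(ii)] If $p_n=o(\sqrt n)$, then $\hat\beta_n$ is asymptotically efficient.
\end{itemize}
\end{theorem}

The one-step MLE with initial value $\hat\beta_n^{(0)}$ is
\[
\hat\beta_n^{(1)}=\hat\beta_n^{(0)}+F_n^{-1}(\hat\beta_n^{(0)})S_n(\hat\beta_n^{(0)}).
\]

\begin{theorem}\label{thm2}
Let Assumptions \ref{A1}--\ref{A4} hold.
\begin{itemize}
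\item[(i)] If $p_n=o(n)$ and $\hat\beta_n^{(0)}$ is $\sqrt{n/p_n}$-consistent, then $\hat\beta_n^{(1)}$ is well defined with probability tending to one.
\item[(ii)] If $p_n=o(\sqrt n)$ and $\hat\beta_n^{(0)}$ is $\sqrt{n/p_n}$-consistent, or more generally $\|\hat\beta_n^{(0)}-\beta_{0n}\|=o_p(n^{-1/4})$, then $\hat\beta_n^{(1)}$ is asymptotically efficient.
\end{itemize}
\end{theorem}

The rate $o_p(n^{-1/4})$ is the familiar requirement on an initial value in fixed dimension; compare \cite{robinson1988}.

\subsection{The aggregated estimator}
The AEE estimator is
\[
\bar\beta_n^F=\Big\{\sum_{k=1}^K F_{n_k}(\hat\beta_{n_k})\Big\}^{-1}\sum_{k=1}^K F_{n_k}(\hat\beta_{n_k})\hat\beta_{n_k}.
\]
The next two conditions are Assumptions 6 and 7 of \cite{zhou2020}.
The first implies Assumptions \ref{A1} and \ref{A2} by summation over the clients.

\begin{assumption}\label{A5}
The covariates of each client satisfy Assumptions \ref{A1} and \ref{A2}, with $n_k$ in place of the sample size $n$.
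\end{assumption}

\begin{assumption}\label{A6}
$\max_k n_k\le C\min_k n_k$.
\end{assumption}

\begin{theorem}\label{thm3}
Let Assumptions \ref{A3}--\ref{A6} hold.
\begin{itemize}
\item[(i)] If $K=o(n/p_n^2)$, then $\bar\beta_n^F$ is well defined with probability tending to one.
\item[(ii)] If $K=o(\sqrt n/p_n)$, then $\bar\beta_n^F$ is asymptotically efficient.
\end{itemize}
\end{theorem}

\subsection{The one-step distributed estimator}
Algorithm \ref{alg1} recalls the two-round procedure.
Part (ii) of Theorem \ref{thm4} is the main result.

\begin{algorithm}
\caption{The one-step distributed estimator of Zhou et al.\ (2020)}\label{alg1}
\begin{algorithmic}[1]
\STATE The clients send $\hat\beta_{n_k}$, and the server returns $\bar\beta_n=\sum_k(n_k/n)\hat\beta_{n_k}$.
\STATE The clients send $S_{n_k}(\bar\beta_n)$ and $F_{n_k}(\bar\beta_n)$. The server sums them and outputs
$\bar\beta_n^{(1)}=\bar\beta_n+F_n^{-1}(\bar\beta_n)S_n(\bar\beta_n)$.
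\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm4}
Let Assumptions \ref{A3}--\ref{A6} hold.
\begin{itemize}
\item[(i)] If $K=o(n^{4/5})$, then $\|\bar\beta_n-\beta_{0n}\|=O_p(\sqrt{p_n/n}+Kp_n/n)$.
In particular, $\bar\beta_n$ is $\sqrt{n/p_n}$-consistent when $K=O(\sqrt{n/p_n})$.
\item[(ii)] If $p_n=o(\sqrt n)$ and $K=O(\sqrt{n/p_n})$, then $\bar\beta_n^{(1)}$ is asymptotically efficient.
The condition on $K$ may be weakened to $K=o(n^{3/4}/p_n)$.
\end{itemize}
\end{theorem}

\section{Concluding remarks}\label{sec4}
The random part of the Hessian enters the proof in two ways.
Locating the MLE requires a bound in all directions, but any bound of smaller order than the sample size will do.
The bias and the limit law require a sharp bound, but only in a nonrandom direction.
Keeping these two uses apart is what makes the argument short.

By \eqref{dim} below, Assumption \ref{A5} itself implies $K=O(n/p_n^2)$.
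The wider range of $K$ in Theorem \ref{thm4}(ii) is therefore a gain when $p_n=o(n^{1/3})$.
Clients with far fewer than $p_n^2$ observations would need a different design condition.

\section*{Appendix}
\noindent\textbf{A \quad Proof for the MLE when $p_n\to\infty$}
\medskip

Write $p=p_n$ and $\beta_0=\beta_{0n}$.
A \emph{block} is either the whole sample or the data of one client.
Through Lemma \ref{lem2} we fix a block of size $m$, sum over its observations, and drop the subscript $n$ or $n_k$.
Throughout the Appendix, $S$, $R$, and $F$ written without an argument are evaluated at $\beta_0$.

We have $\E S=0$, $\mathrm{Cov}(S)=F$, and $cmI\preceq F\preceq CmI$.
Since the $e_i$ are independent and centered, for every nonrandom unit vector $a$,
\begin{equation}\label{mom}
\E\|S\|^2\le Cmp,\qquad \E\|Ra\|^2\le C\sum_i\|z_i\|^2(a\ST z_i)^2\le Cmp.
\end{equation}
Taking $a$ parallel to $z_i$ in Assumption \ref{A2} gives $\|z_i\|^4\le Cm$, while Assumption \ref{A1} gives $cmp\le\sum_i\|z_i\|^2$. Hence
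\begin{equation}\label{dim}
\max_i\|z_i\|\le Cm^{1/4},\qquad p\le C\sqrt m .
\end{equation}
(This is a form of the known bound on the dimension of Euclidean subspaces of $\ell_4^m$; see \citealp{figiel1977}.)

To allow for rows of small norm, put $s_i=\min(1,\|z_i\|)$, $\varepsilon_i=s_ie_i$, and $x_i=z_i/s_i$, with $x_i=0$ if $z_i=0$.
In a model with an intercept this changes nothing.
In general $e_iz_i=\varepsilon_ix_i$, and either $x_i=z_i$ or $\|x_i\|=1$.
Thus, for unit vectors $a$,
\begin{equation}\label{four}
|a\ST z_i|\le|a\ST x_i|\le Cm^{1/4},\qquad \sum_i(a\ST x_i)^4\le Cm.
\end{equation}
Now $u'(\eta_i)^2=w(\eta_i)/\E e_i^2\ge c$ and $u''$ is bounded.
So on an interval of radius $cs_i$ about $\eta_i$ we have $|u'|\ge c$ and $b''\circ u=w/(u')^2\le C$.
The image of this interval under $u$ contains an interval of radius $cs_i$ about $\theta_i$. Therefore
\begin{equation}\label{mgf}
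\log\E\exp(\lambda\varepsilon_i)=b(\theta_i+\lambda s_i)-b(\theta_i)-\lambda s_ib'(\theta_i)\le C\lambda^2\quad\text{for }|\lambda|\le c.
\end{equation}
In particular, each moment of $\varepsilon_i$ is bounded uniformly in $i$ and $n$.

\begin{lemma}\label{lem1}
For a suitable constant $C_0$, the event
\[
\cE=\Big\{\sum_i\varepsilon_i^4\le C_0m,\quad \|S\|\le C_0m^{3/4},\quad \|R\|\le C_0m^{7/8}\Big\}
\]
satisfies $P(\cE^c)\le Cm^{-4}$.
\end{lemma}

\begin{proof}
In the expansion of $\E\{\sum_i(\varepsilon_i^4-\E\varepsilon_i^4)\}^8$, only the $O(m^4)$ terms in which no index occurs exactly once can be nonzero.
Markov's inequality gives the first bound with the required probability.

For the other two we use the standard net argument \citep{vershynin2012}.
A maximal $1/4$-separated subset $N$ of the unit sphere has at most $9^p$ points, by comparison of volumes.
Approximating a maximizing direction by a point of $N$ gives $\|S\|\le2\max_{a\in N}|a\ST S|$ and $\|R\|\le2\max_{a\in N}|a\ST Ra|$.
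Both $a\ST S$ and $a\ST Ra$ have the form $\sum_id_i\varepsilon_i$, with
\[
d_i=u'(\eta_i)\,a\ST x_i\qquad\text{or}\qquad d_i=u''(\eta_i)(a\ST z_i)(a\ST x_i).
\]
In both cases $\sum_id_i^2\le Cm$ by \eqref{four}.
Let $J=\{i:|d_i|>C_1m^{1/4}\}$, with $C_1$ so large that $J$ is empty in the first case.
By \eqref{mgf} and the exponential Markov inequality with parameter $\pm cm^{-1/4}$,
\[
P\Big(\Big|\sum_{i\notin J}d_i\varepsilon_i\Big|>\tau m^{3/4}\Big)\le2\exp\{(C-c\tau)\sqrt m\}.
\]
Since $p\le C\sqrt m$, these $2|N|$ probabilities have sum $O(e^{-\sqrt m})$ for a large constant $\tau$.
Finally $|J|\le C\sqrt m$, so when $\sum_i\varepsilon_i^4\le Cm$, H\"older's inequality gives
\[
\Big|\sum_{i\in J}d_i\varepsilon_i\Big|\le\Big(\sum_id_i^2\Big)^{1/2}\Big(\sum_i\varepsilon_i^4\Big)^{1/4}|J|^{1/4}\le Cm^{7/8}.\qedhere
\]
\end{proof}

Let $B=\{\beta:\|\beta-\beta_0\|\le Am^{-1/4}\}$, where $A$ is any sufficiently large constant.
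From here on, $C$ may depend on $A$.

\begin{lemma}\label{lem2}
For large $m$, the following hold on $\cE$.
\begin{itemize}
\item[(i)] For every $\beta=\beta_0+t\in B$ we have $F(\beta)\succeq cmI$ and
\[
\|F(\beta)-F\|\le Cm\|t\|,\qquad \|S(\beta)-S-Rt+Ft\|\le Cm\|t\|^2 .
\]
\item[(ii)] The score has exactly one root $\hat\beta$ in $B$, and $\|\hat\beta-\beta_0\|\le C\|S\|/m$.
If $L$ is concave, $\hat\beta$ is its unique global maximizer.
\end{itemize}
\end{lemma}

\begin{proof}
We have $H(\beta)=\sum_ig_i(z_i\ST\beta)z_iz_i\ST$, where $g_i=(y_i-h)u''-w$.
By \eqref{dim}, $|z_i\ST t|\le\min(CA,\rho\|z_i\|)$ on $B$ for large $m$.
On this range, Assumption \ref{A4} bounds both $w'$ and $g_i'=(y_i-h)u'''-h'u''-w'$ in absolute value by $C(1+|e_i|)$.
H\"older's inequality with exponents $4,4,2$ and \eqref{four} then give
\[
\|H(\beta)-H(\beta_0)\|+\|F(\beta)-F\|
\le C\sup_{\|a\|=1}\sum_i(1+|\varepsilon_i|)\,|x_i\ST t|\,(a\ST x_i)^2\le Cm\|t\|.
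\]
Integrating $H$ along the segment from $\beta_0$ to $\beta$ gives the expansion of $S(\beta)$.

Choose $\kappa>0$, independent of $A$, with $F\succeq2\kappa mI$.
Since $\|R\|$ and $m\|t\|$ are $o(m)$, both $F(\beta)\succeq\kappa mI$ and $-H(\beta)\succeq\kappa mI$ on $B$ for large $m$.
This completes (i) and shows that $L$ is strongly concave on $B$.
Its maximizer $\beta_0+\hat t$ over $B$ satisfies
\[
0\le L(\beta_0+\hat t)-L(\beta_0)\le\|S\|\,\|\hat t\|-\kappa m\|\hat t\|^2/2 .
\]
Hence $\|\hat t\|\le2\|S\|/(\kappa m)\le(2C_0/\kappa)m^{-1/4}$.
For $A>2C_0/\kappa$ the maximizer is interior, so it is the unique root in $B$.
A strict local maximizer of a concave function is its unique global maximizer.
\end{proof}

Now partition the sample into $K$ blocks, which are either the clients or the single block of all observations.
Denote their events and balls by $\cE_k$ and $B_k$, and put $\hat t_k=(\hat\beta_{n_k}-\beta_0)1_{\cE_k}$.
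If $K=o(n^{4/5})$, then $n_k\ge cn/K\to\infty$, and the two lemmas and \eqref{mom} give
\begin{equation}\label{all}
P\Big(\bigcup_k\cE_k^c\Big)\le CK^5/n^4\to0,\qquad \E\|\hat t_k\|^2\le Cp/n_k .
\end{equation}
The next lemma linearizes each block score at a point of its own, as \cite{lin2011} did at the local estimators.

\begin{lemma}\label{lem3}
Let $\beta_1,\dots,\beta_K$ be random points with $P(\beta_k\in B_k\text{ for all }k)\to1$, and put $D=\sum_kn_k\|\beta_k-\beta_0\|^2$.
If $Kp=o(\sqrt n)$ and $D=o_p(\sqrt n)$, then the equation
\begin{equation}\label{lin}
\sum_{k=1}^K\big\{S_{n_k}(\beta_k)-F_{n_k}(\beta_k)(\tilde\beta-\beta_k)\big\}=0
\end{equation}
has a unique solution $\tilde\beta$ with probability tending to one, and $\tilde\beta$ is asymptotically efficient.
\end{lemma}

\begin{proof}
By \eqref{all}, we may work on the event that $\cE_k$ holds and $\beta_k\in B_k$ for all $k$.
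There $G=\sum_kF_{n_k}(\beta_k)\succeq cnI$, so \eqref{lin} has a unique solution.
Put $t_k=\beta_k-\beta_0$ and $\delta=\tilde\beta-\beta_0$.
By Lemma \ref{lem2}(i), equation \eqref{lin} reads
\[
G\delta=S_n+\sum_kR_{n_k}t_k+r,\qquad \|r\|\le CD.
\]
Each of $\|G-F_n\|$, $\sum_k\|R_{n_k}t_k\|$, and $D$ is at most $C\sum_kn_k\|t_k\|\le C\sqrt{nD}$.
Thus $\|\delta\|\le C(\|S_n\|+\sqrt{nD})/n$ and $\|(G-F_n)\delta\|\le C(D+\|S_n\|^2/n)$.
For a nonrandom unit vector $a$, use $|a\ST R_{n_k}t_k|\le\|R_{n_k}a\|^2/n_k+n_k\|t_k\|^2$ and \eqref{mom} to obtain
\[
|a\ST(F_n\delta-S_n)|\le C\Big(D+\frac{\|S_n\|^2}{n}+\sum_k\frac{\|R_{n_k}a\|^2}{n_k}\Big)=CD+O_p(Kp)=o_p(\sqrt n).
\]
Take $a$ parallel to $v=F_n^{-1/2}\alpha$.
Since $\|v\|\le Cn^{-1/2}$, we get $\alpha\ST F_n^{1/2}\delta=v\ST S_n+o_p(1)$.
The sum $v\ST S_n=\sum_iu'(\eta_i)(v\ST x_i)\varepsilon_i$ has independent centered terms and variance one.
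By \eqref{four} and \eqref{mgf}, the fourth moments of its terms add up to at most $Cn\|v\|^4\to0$.
Lyapunov's central limit theorem completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
Take $K=1$.
Part (i) follows from Lemma \ref{lem2}(ii) and \eqref{all}.
For (ii), apply Lemma \ref{lem3} with $\beta_1=\hat\beta_n$.
Then $D=O_p(p)$, and $\tilde\beta=\hat\beta_n$ on $\cE_1$.\qed

\bigskip
\noindent\textbf{B \quad Proof of Theorem \ref{thm2}.}
\medskip

\noindent(i) By \eqref{dim}, $\sqrt{p/n}\le Cn^{-1/4}$.
So $\hat\beta_n^{(0)}\in B$ with probability arbitrarily close to one when $A$ and $n$ are large.
On $\cE$, Lemma \ref{lem2}(i) then makes $F_n(\hat\beta_n^{(0)})$ invertible.

\noindent(ii) Apply Lemma \ref{lem3} with $K=1$ and $\beta_1=\hat\beta_n^{(0)}$.
Then $P(\beta_1\in B_1)\to1$, $D=o_p(\sqrt n)$, and $\tilde\beta=\hat\beta_n^{(1)}$.\qed

\bigskip
\noindent\textbf{C \quad Proof of Theorem \ref{thm3}.}
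\medskip

\noindent(i) All the matrices $F_{n_k}(\hat\beta_{n_k})$ are positive semidefinite.
Since $n_1\to\infty$, the first is positive definite with probability tending to one, by Lemmas \ref{lem1} and \ref{lem2}.

\noindent(ii) Apply Lemma \ref{lem3} with $\beta_k=\hat\beta_{n_k}$.
On $\bigcap_k\cE_k$ we have $\beta_k\in B_k$ and $S_{n_k}(\beta_k)=0$, so $\tilde\beta=\bar\beta_n^F$.
By \eqref{all}, this event has probability tending to one and $D=O_p(Kp)=o_p(\sqrt n)$.\qed

\bigskip
\noindent\textbf{D \quad Proof of Theorem \ref{thm4}.}
\medskip

\noindent(i) The expansion in Lemma \ref{lem2}, taken at the root, gives
\[
F_{n_k}\hat t_k=S_{n_k}1_{\cE_k}+R_{n_k}\hat t_k+r_k,\qquad \|r_k\|\le Cn_k\|\hat t_k\|^2 .
\]
This also holds off $\cE_k$, where every term is zero.
Let $a$ be a nonrandom unit vector.
Since $\E S_{n_k}=0$, the Cauchy--Schwarz inequality, \eqref{mom}, and \eqref{all} yield
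\[
|a\ST F_{n_k}\E\hat t_k|
\le\{Cn_kP(\cE_k^c)\}^{1/2}+\{\E\|R_{n_k}a\|^2\,\E\|\hat t_k\|^2\}^{1/2}+Cn_k\E\|\hat t_k\|^2\le Cp .
\]
The vector $F_{n_k}\E\hat t_k$ is nonrandom, so we may take $a$ parallel to it.
Hence $\|\E\hat t_k\|\le Cp/n_k$.
The $\hat t_k$ are independent, because each depends only on the data of client $k$. Therefore
\[
\E\Big\|\sum_k\frac{n_k}{n}\hat t_k\Big\|^2
\le\sum_k\frac{n_k^2}{n^2}\E\|\hat t_k\|^2+\Big(\sum_k\frac{n_k}{n}\|\E\hat t_k\|\Big)^2
\le C\Big(\frac pn+\frac{K^2p^2}{n^2}\Big).
\]
By \eqref{all}, $\sum_k(n_k/n)\hat t_k=\bar\beta_n-\beta_0$ with probability tending to one, which proves (i).

\noindent(ii) When $p=o(\sqrt n)$, the condition $K=O(\sqrt{n/p})$ implies $K=o(n^{3/4}/p)$.
Under the latter condition, (i) gives $\|\bar\beta_n-\beta_0\|=o_p(n^{-1/4})$, and Theorem \ref{thm2}(ii) applies.\qed

\begin{thebibliography}{99}

\bibitem[Chen et~al.(1999)]{chen1999}
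Chen, K., Hu, I. and Ying, Z. (1999).
Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs.
\emph{Annals of Statistics} 27, 1155--1163.

\bibitem[Choudhury and Das(2026)]{choudhury2026}
Choudhury, M. and Das, D. (2026).
High dimensional Gaussian and bootstrap approximations in generalized linear models.
arXiv:2601.09925.

\bibitem[Fahrmeir and Kaufmann(1985)]{fahrmeir1985}
Fahrmeir, L. and Kaufmann, H. (1985).
Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models.
\emph{Annals of Statistics} 13, 342--368.

\bibitem[Figiel et~al.(1977)]{figiel1977}
Figiel, T., Lindenstrauss, J. and Milman, V. D. (1977).
The dimension of almost spherical sections of convex bodies.
\emph{Acta Mathematica} 139, 53--94.

\bibitem[Gauss and Nagler(2024)]{gauss2024}
Gauss, J. and Nagler, T. (2024).
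Asymptotics for estimating a diverging number of parameters -- with and without sparsity.
arXiv:2411.17395, revised 2026.

\bibitem[He and Shao(2000)]{he2000}
He, X. and Shao, Q.-M. (2000).
On parameters of increasing dimensions.
\emph{Journal of Multivariate Analysis} 73, 120--135.

\bibitem[Huang and Huo(2015)]{huang2015}
Huang, C. and Huo, X. (2015).
A distributed one-step estimator.
arXiv:1511.01443.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
Kuchibhotla, A. K. (2018).
Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172.

\bibitem[Lin and Xi(2011)]{lin2011}
Lin, N. and Xi, R. (2011).
Aggregated estimating equation estimation.
\emph{Statistics and Its Interface} 4, 73--83.

\bibitem[Robinson(1988)]{robinson1988}
Robinson, P. M. (1988).
The stochastic difference between econometric statistics.
\emph{Econometrica} 56, 531--548.

\bibitem[Spokoiny(2012)]{spokoiny2012}
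Spokoiny, V. (2012).
Parametric estimation. Finite sample theory.
\emph{Annals of Statistics} 40, 2877--2909.

\bibitem[Vershynin(2012)]{vershynin2012}
Vershynin, R. (2012).
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.

\bibitem[Zhang et~al.(2013)]{zhang2013}
Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013).
Communication-efficient algorithms for statistical optimization.
\emph{Journal of Machine Learning Research} 14, 3321--3363.

\bibitem[Zhou et~al.(2020)]{zhou2020}
Zhou, P., Yu, Z., Ma, J., Tian, M. and Fan, Y. (2020).
Communication-efficient distributed estimator for generalized linear models with a diverging number of covariates.
arXiv:2001.06194.

\end{thebibliography}

\end{document}
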